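# Location Trace Privacy Under Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Meehan and Chaudhuri showed how to protect sensitive points of a location trace from an adversary whose prior is a Gaussian process. We show that a bound on the covariance suffices for every log-concave prior. This class includes motion with speed limits and with Laplace or bounded increments. Gaussian noise shaped like the covariance bound protects all times at once, with a per-point error independent of the length of the trace.

The guarantee is $(\varepsilon,\delta)$-indistinguishability of locations that lie in the bulk of the prior and within a small radius $r$ of each other. At unit prior scale, the squared error per point is $O(r^2\varepsilon^{-2}\log^3(1/\delta))$. The power of the logarithm drops to two for Gaussian processes with convex constraints. For small $\delta$, radii $\sqrt\delta\le r\le\varepsilon/(8\log(1/\delta))$ and kernels of large effective rank, no mechanism has a better worst-case rate, even if it protects a single time. The upper bound for general log-concave priors uses the recent solution of the Kannan–Lovász–Simonovits conjecture.

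## 1 Introduction

Someone who uploads a noisy sequence of positions reveals each position many times, since every sample is evidence about its neighbors. How much is revealed depends on what the recipient knows about motion. Meehan and Chaudhuri (2021) formalized this with Conditional Inferential Privacy (CIP), which asks that the whole released trace be unable to separate two nearby hypotheses about a sensitive location. They bounded the CIP loss for Gaussian process (GP) priors, and named other priors as a direction for future work.

That direction matters because an adversary can leave the GP class at no cost. It is enough to know that the user has a top speed, or stayed inside a rectangular park. We would like a guarantee that survives such knowledge without requiring the user to model it. Three natural approaches fall short.

**Approach A: treat the prior as a misspecified GP.** The robustness theorem of Meehan and Chaudhuri charges a two-sided Rényi divergence between the true and the modeled conditional laws. A hard constraint makes this divergence infinite. For independent non-Gaussian increments, it accumulates along the trace.

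**Approach B: calibrate to a Wasserstein distance.** General Pufferfish mechanisms scale their noise to a transport distance between the conditional laws of the trace (Song et al., 2017; Pierquin et al., 2024). A bound on this distance is an input to those mechanisms. Here it would have to cover a nonparametric family of laws in arbitrarily high dimension.

**Approach C: rely on the covariance alone.** Let $X_j=\sqrt2\cos(jU)$ for $j\le n$, with $U$ uniform on $[0,\pi]$. The covariance is the identity, so a GP analysis finds no inferential loss. Yet $X_1$ determines the entire trace, and under independent Gaussian noise the loss grows linearly in $n$.

Some assumption on the shape of the prior is therefore needed. We show that log-concavity is enough, and we find its price up to universal constants.

**Contributions:**

- We prove that one Gaussian mechanism satisfies approximate CIP at every time, against every log-concave prior with covariance at most $\Sigma$. This holds for small radii and for hypotheses in the bulk of the secret's marginal law. The noise multiplier does not depend on the trace length or on the strength of the correlations, and the guarantee composes adaptively.
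- We prove a high-probability lower bound on the adversary's posterior covariance. It needs no restriction to the bulk, and it extends to mixtures whose components obey common covariance bounds.
- We prove a matching lower bound on the worst-case error of all mechanisms, including biased and non-additive ones. It holds for kernels of large effective rank, in the parameter range below. In that regime, one sensitive time costs as much as all of them.

The table gives the squared error per coordinate. It assumes planar locations of unit kernel variance, fixed bulk parameters, $\varepsilon\le1$, small $\delta$, $\sqrt\delta\le r\le\varepsilon/(8\ell)$ with $\ell=\log(1/\delta)$, and large $\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$.

| Priors | One sensitive time | All times |
|---|---|---|
| GP (Section 2.3) | $O(\lVert\Sigma\rVert_{\rm op}\,r^2\ell/(n\varepsilon^2))$ | $O(r^2\ell/\varepsilon^2)$ |
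| GP with convex constraints | $\asymp r^2\ell^2/\varepsilon^2$ | $\asymp r^2\ell^2/\varepsilon^2$ |
| Log-concave | $\asymp r^2\ell^3/\varepsilon^2$ | $\asymp r^2\ell^3/\varepsilon^2$ |

## 2 Preliminaries and Problem Setting

A trace is a vector $X\in\mathbb R^n$ that lists every coordinate at every time. A mechanism $\mathcal A$ publishes $Z=\mathcal A(X)$. When $Z$ is itself a trace, its utility loss is
$$\mathrm{MSE}(\mathcal A)=\sup_x\mathbb E\|\mathcal A(x)-x\|_2^2 .$$
The user knows a kernel matrix $\Sigma\succ0$, and we write $\|v\|_\Sigma^2=v^\top\Sigma^{-1}v$. Throughout, $0<\delta\le1/e$ and $\ell=\log(1/\delta)$. The letters $C,c$ denote positive universal constants that may change between lines.

### 2.1 Log-Concave Priors

A nonnegative function is log-concave if its logarithm, with $-\infty$ allowed, is concave.

**Definition 2.1** *(Prior classes).*

- $\Theta_1(\Sigma)$ consists of the laws with a log-concave density and covariance $\preceq\Sigma$.
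- $\Theta_2(\Sigma)$ consists of the laws with density proportional to $g(x)\exp(-\|x-m\|_\Sigma^2/2)$, where $m\in\mathbb R^n$ and $g$ is log-concave.

Both classes allow any mean, and $\Theta_2\subset\Theta_1$ (Brascamp and Lieb, 1976). The class $\Theta_2$ contains GPs conditioned on speed limits, acceleration limits and convex regions. It is closed under updating on evidence with a log-concave likelihood. For suitable $\Sigma$, the class $\Theta_1$ also contains linear motion models driven by Laplace, logistic or uniform noise.

We use the following concentration inequality. For $\alpha\in\{1,2\}$, $P\in\Theta_\alpha(\Sigma)$ and any $F$ that is 1-Lipschitz for $\|\cdot\|_\Sigma$,
$$P\big(|F-\mathbb E F|\ge t\big)\le2e^{-ct^\alpha}\qquad(t\ge0).\tag{1}$$
For $\alpha=2$ this is classical (Bobkov and Ledoux, 2000). For $\alpha=1$ it follows from the Kannan–Lovász–Simonovits (KLS) inequality, by Gromov and Milman (1983). KLS states that the Poincaré constant of a log-concave law is at most $C\|\mathrm{Cov}\|_{\rm op}$. It was proved in recent preprints (Bizeul et al., 2026, Theorem 1.1; Song and Zhang, 2026; Balasubramanian and Kasiviswanathan, 2026).

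With only the published bound of Klartag (2023), our guarantees for $\alpha=1$ hold after multiplying the noise scale by $O(\sqrt{\log n})$. The results for $\alpha=2$ and the lower bounds do not use KLS.

### 2.2 Secrets and Plausible Values

A secret is a subvector $S=X_{\mathbb I_S}\in\mathbb R^d$. A basic secret is one location. A compound secret consists of $k$ locations, and a radius $r$ for each of them is covered by the Euclidean radius $\sqrt k\,r$.

Let $P$ have log-concave density $f$, taken to be upper semicontinuous. The marginal density $p(s)=\int f(s,y)\,dy$ of the secret is bounded and log-concave. When $p(s)>0$, let $P_s$ be the law of $X$ given $S=s$, defined by the density $f(s,\cdot)/p(s)$. The *surprisal*
$$\iota(s)=\log\big(\sup p\,/\,p(s)\big)$$
is convex and nonnegative.

**Definition 2.2** *(Plausible value).* A value $s$ is $(L,w)$-plausible for $P$ if $\iota(t)\le L$ whenever $\|t-s\|_2\le w$.

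This is what we mean by the bulk. The margin $w$ measures how uncertain the adversary is before the release. If $S$ is Gaussian with covariance $\succeq w^2I$, every value within Mahalanobis distance $y$ of the mean is $((y+1)^2/2,\,w)$-plausible. Most values are plausible in general too.

**Lemma 2.1** *(Size of the bulk).* Let $S$ be log-concave with covariance $\succeq v^2I$, and let $0<\beta\le1/2$. With probability at least $1-\beta$, $S$ is $(L,w)$-plausible for $L=2d+2\log(4/\beta)$ and $w=\beta v/(20d)$.

Some such restriction is needed. Take the uniform law on a cube with a very flat pyramid attached to one face, and let the secret be the coordinate normal to that face. Between the base and the apex of the pyramid, the rest of the trace shrinks from a full cube to a point. For large $n$, this change is visible through independent Gaussian noise of any fixed variance.

### 2.3 Smooth Mechanisms

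Let $D_\lambda$ denote the Rényi divergence of order $\lambda>1$.

**Definition 2.3** *(Smoothness).* A mechanism is $\sigma$-smooth if, for all $x,x'$ and all $\lambda>1$,
$$D_\lambda\big(\mathcal A(x)\,\|\,\mathcal A(x')\big)\le\frac{\lambda\|x-x'\|_\Sigma^2}{2\sigma^2}.$$

This is a Rényi form of geo-indistinguishability (Andrés et al., 2013) in the metric of the kernel. By the standard conversion (Bun and Steinke, 2016), $\|x-x'\|_\Sigma\le\rho\sigma$ implies that for every event $O$ and every $\delta'\in(0,1)$,
$$\Pr(\mathcal A(x)\in O)\le e^{\rho^2/2+\rho\sqrt{2\log(1/\delta')}}\,\Pr(\mathcal A(x')\in O)+\delta'.\tag{2}$$

The main example is the *kernel mechanism*
$$Z=X+G,\qquad G\sim\mathcal N(0,\sigma^2\Sigma).$$
It is $\sigma$-smooth and has MSE $\sigma^2\operatorname{tr}\Sigma$.

Under the prior $\mathcal N(m,\Sigma)$, it has no inferential loss. Write $s$ and $u$ for the secret and non-secret blocks. The residual $Z_u-\Sigma_{us}\Sigma_{ss}^{-1}Z_s$ is independent of $(S,Z_s)$, so only $Z_s$ is informative.

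The same argument works for the rank-$d$ noise covariance $\sigma^2\Sigma_{\cdot s}\Sigma_{ss}^{-1}\Sigma_{s\cdot}$. This protects one secret with MSE at most $\sigma^2d\|\Sigma\|_{\rm op}$. Together with (2), these observations give the first row of the table. Both rely on uncorrelated Gaussian variables being independent.

## 3 Conditional Inferential Privacy for Log-Concave Priors

**Definition 3.1** *(CIP on plausible pairs).* Fix a secret set, a class $\Theta$, a radius $r$ and parameters $(L,w)$. A mechanism satisfies $(\varepsilon,\delta)$-*approximate CIP* if
$$\Pr(Z\in O\mid S=s)\le e^\varepsilon\Pr(Z\in O\mid S=s')+\delta$$
for every $P\in\Theta$, every event $O$, and all $(L,w)$-plausible $s,s'$ with $\|s-s'\|_2\le r$. It satisfies $(\varepsilon,\lambda)$-*Rényi CIP* if the same pairs of conditional laws have $D_\lambda\le\varepsilon$.

The Rényi form is the criterion of Meehan and Chaudhuri, applied to these priors and pairs. All proofs are in the Appendix.

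**Theorem 3.1** *(CIP from the kernel).* Let $\alpha\in\{1,2\}$, $0<\varepsilon\le1$, $L\ge1$ and $0<r\le\varepsilon w/(4L)$. Every $\sigma$-smooth mechanism with
$$\sigma\ \ge\ C\,\frac{r}{\varepsilon w}\,(d+L+\ell)^{1/\alpha}\sqrt\ell$$
satisfies $(\varepsilon,\delta)$-approximate CIP for $\Theta_\alpha(\Sigma)$, with radius $r$ and parameters $(L,w)$. It does so for every secret set of size at most $d$.

Neither $n$ nor the spectrum of $\Sigma$ appears in the condition. When $w$ is comparable to the kernel's standard deviation, the noise at each point is of order $r/\varepsilon$, up to the factors in $d$, $L$ and $\ell$. For small $r$, the release is thus far more accurate than the prior.

### 3.1 Properties

**Rényi guarantees:** For constrained GPs, the original criterion holds over a range of orders. Theorem 4.3 shows that this does not extend to $\Theta_1$.

**Theorem 3.2** *(Rényi CIP for constrained GPs).* Let $L\ge1$, $0<r\le w/2$ and $1<\lambda\le cw\sigma/(r\sqrt{d+L})$. For every secret set of size $d$, every $\sigma$-smooth mechanism satisfies $(\varepsilon,\lambda)$-Rényi CIP for $\Theta_2(\Sigma)$, with radius $r$, parameters $(L,w)$ and
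$$\varepsilon=\frac{2Lr}{w}+\frac{C\lambda(d+L)r^2}{w^2\sigma^2}.$$

**Interpretability:** The experiments of Meehan and Chaudhuri measure privacy by the narrowest direction of the adversary's posterior. We bound that quantity with no plausibility condition.

**Theorem 3.3** *(Posterior uncertainty).* Let $X\sim P\in\Theta_\alpha(\Sigma)$, let $V=\mathrm{Cov}(S)$, and let $\mathcal A$ be $\sigma$-smooth. With probability at least $1-\delta$ over $Z$,
$$\mathrm{Cov}(S\mid Z)\ \succeq\ c\,\min\Big\{\frac1{d^2},\ \frac{\sigma^2}{(d+\ell)^{2/\alpha}\,\ell}\Big\}\,V .$$
The same holds for any square-integrable mixture of priors in $\Theta_\alpha(\Sigma)$ that each satisfy $\mathrm{Cov}(S)\succeq V$.

The mixture case covers an arbitrary distribution over routes, with log-concave fluctuations around each route. For a single log-concave prior and the kernel mechanism, the posterior is log-concave. The variance bound then also prevents the posterior from concentrating on a short interval in any direction.

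**Composition:** Pufferfish guarantees do not compose in general, but these do.

**Corollary 3.4** *(Adaptive composition).* Suppose that mechanisms are run on $X$ in sequence, and that the $j$-th is $\sigma_j$-smooth for every value of the earlier outputs. Then Theorems 3.1–3.3 apply to the joint release with $\sigma^{-2}=\sum_j\sigma_j^{-2}$. In particular, the $j$-th mechanism may release any sub-trace $X_J$ with noise $\mathcal N(0,\sigma_j^2\Sigma_{JJ})$.

### 3.2 Sliding the Secret

Under a GP prior, changing the secret translates the rest of the trace. Under a log-concave prior, it can change the shape and the support of the conditional law. The next lemma replaces the translation.

For a convex increasing $\Phi$ with $\Phi(0)=0$, define the Orlicz norm of a random vector $\zeta$ by
$$[\zeta]_\Phi=\inf\{a>0:\ \mathbb E\,\Phi(\|\zeta\|_\Sigma/a)\le1\}.$$
For a scalar $\zeta$, use $|\zeta|$ in place of $\|\zeta\|_\Sigma$. Call $(\Phi,q)$ *admissible* if $\Phi(y)=y^q$ with $q\ge2$. When $\alpha=2$, we also admit $\Phi(y)=e^{y^2}-1$ with $q=2$.

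**Lemma 3.5** *(Sliding).* Let $P\in\Theta_\alpha(\Sigma)$ and let $(\Phi,q)$ be admissible. Let $p(s),p(t)>0$, $0<h<1$ and $u=(1-h)s+ht$. There is a pair $(X,X')$ with $X\sim P_s$ such that
$$\mathrm{Law}(X')\le\frac{p(u)}{p(s)^{1-h}p(t)^h}\,P_u\tag{3}$$
and
$$[X-X']_\Phi\le Ch\,\big(q+d+\iota(s)+\iota(t)\big)^{1/\alpha}.\tag{4}$$

To compare two nearby secrets, we transport the trace toward a distant third secret and stop after a small fraction $h$ of the way. The displacement is then proportional to $h$. The law we reach need not be $P_u$, but it is dominated by a multiple of $P_u$, and a privacy proof can absorb that factor. The factor involves only the $d$-dimensional marginal.

## 4 Optimal Privacy Mechanisms

The *effective rank* of $\Sigma$ is $\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$. It grows linearly in $n$ for regular samples of a stationary kernel with summable correlations, such as an RBF kernel of fixed length scale. In this section we normalize $\Sigma_{ss}=I_d$.

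**Theorem 4.1** *(Lower bound for one secret).* There is a universal $\delta_0>0$ with the following property. Let $\alpha\in\{1,2\}$, $0<\varepsilon\le1$, $\delta\le\delta_0$ and $\sqrt\delta\le r\le\varepsilon/\ell$. Suppose the effective rank of $\Sigma$ exceeds a threshold depending only on $(d,\varepsilon,\delta,r)$. If $\mathcal A$ satisfies $(\varepsilon,\delta)$-approximate CIP for $\Theta_\alpha(\Sigma)$ and one secret set, with radius $r$ and parameters $(1,\frac12)$, then
$$\mathrm{MSE}(\mathcal A)\ \ge\ c\,\operatorname{tr}(\Sigma)\,\frac{r^2\,\ell^{\,1+2/\alpha}}{\varepsilon^2}.$$
For $\alpha=1$, it suffices that CIP hold for the priors with covariance exactly $\Sigma$. For $\alpha=2$, it suffices that it hold for the laws $\mathcal N(m,\Sigma)$ conditioned on two linear inequalities.

Under a GP prior, the noise budget can be concentrated near the sensitive time. Two linear inequalities that the mechanism does not know are enough to remove this saving.

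**Corollary 4.2** *(Optimal error).* Suppose every location is $d$-dimensional, with kernel block $I_d$. Let $0<\varepsilon\le1$, $\delta\le\delta_0$, $d\le\ell$, $1\le L\le\ell$, $w=\frac12$ and $\sqrt\delta\le r\le\varepsilon/(8\ell)$. Suppose the effective rank is as large as Theorem 4.1 requires. Then the least MSE of an $(\varepsilon,\delta)$-approximate CIP mechanism for $\Theta_\alpha(\Sigma)$ is within universal constant factors of
$$n\,r^2\,\varepsilon^{-2}\,\ell^{\,1+2/\alpha}.$$
This holds whether one basic secret or every basic secret is protected. The kernel mechanism attains the rate.

The same construction explains why Theorem 3.1 uses approximate CIP.

**Theorem 4.3** *(No Rényi CIP at bounded error).* Fix $d$, $\lambda>1$ and $\varepsilon,r,M>0$. If the effective rank of $\Sigma$ is large enough in terms of these parameters, then no mechanism with MSE at most $M\operatorname{tr}\Sigma$ satisfies $(\varepsilon,\lambda)$-Rényi CIP for $\Theta_1(\Sigma)$ with radius $r$ and parameters $(1,\frac12)$.

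## 5 Discussion

**Related Work.** CIP specializes the Pufferfish framework of Kifer and Machanavajjhala (2014). Wasserstein mechanisms for that framework are due to Song et al. (2017), with approximate and Rényi versions by Chen and Ohrimenko (2023) and Pierquin et al. (2024). Paying partly in displacement and partly in divergence is the idea behind shifted divergences (Feldman et al., 2018), which Altschuler and Chewi (2024) developed for Orlicz norms. Our passage from a coupling to privacy follows these works. What we add is a coupling of the right size for every log-concave prior.

Ding (2024) and Yang et al. (2026) calibrate noise to specified Gaussian and Gaussian-mixture priors. Saeidian (2026) studies the leakage of the scalar Gaussian mechanism, including under strongly log-concave priors. Noise that imitates the covariance of the data goes back to Huang et al. (2005). Hall et al. (2013) calibrate GP noise to sensitivity in the kernel norm.

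Inequality (3) comes from McCann's (1997) displacement interpolation, as in the transport proof of the Prékopa–Leindler inequality. Eldan and Klartag (2014) used thin-shell and spectral estimates to bound the transport distance between convex bodies whose Minkowski average is small. Lemma A.4 is in that spirit. Lower bounds on the *expected* posterior variance under Gaussian noise, in terms of the Poincaré constant, are familiar from stochastic localization (see Klartag, 2023).

Our lower bound removes the input dependence of the noise with the classical Hunt–Stein device of a diffuse location parameter. It also uses the near-Gaussian behavior of high-dimensional noise along a random direction, as do Dong et al. (2021) and Wei et al. (2026) in differential privacy.

**Conclusion.** For log-concave priors and nearby plausible hypotheses, a covariance bound is enough to protect every point of a trace at a per-point cost independent of its length. In the range of Corollary 4.2, no mechanism improves on kernel-shaped noise by more than a constant factor. The constants are not optimized, and we report no experiments. The hard priors of Section 4 use constraints that involve the whole trace, so priors with only local constraints may allow smaller error.

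## Appendix: Proofs of Results

We use two standard facts about a real log-concave variable of variance one (Lovász and Vempala, 2007, Section 5). Its density is at most $1$, and it exceeds its mean with probability at least $1/e$.

### A.1 Proof of Lemma 2.1

**Lemma A.1.** For $0<h<1$,
$$\mathbb E\,e^{h\iota(S)}=(\sup p)^h\int p^{1-h}\le(1-h)^{-d}.$$
Consequently $\Pr(\iota(S)>y)\le2^de^{-y/2}$ and $\mathbb E\,\iota(S)\le2d$.

*Proof.* Integrate $p(t)^{1-h}p(s)^h\le p((1-h)t+hs)$ over $t$, then take the supremum over $s$. For the consequences, set $h=1/2$ and apply Markov's and Jensen's inequalities. ∎

*Proof of Lemma 2.1.* The convex set $K=\{\iota\le L\}$ has probability at least $1-\beta/4\ge7/8$. It contains the ball of radius $v/5$ about $\mu=\mathbb ES$. Otherwise it would miss an open half-space of probability at least $1/e-1/5>1/8$.

Put $\eta=\beta/(4d)$ and $K'=(1-\eta)K+\eta\mu$. The ball of radius $\eta v/5=w$ about any point of $K'$ lies in $K$, so every point of $K'$ is plausible. By convexity, $\iota(\mu)\le\mathbb E\,\iota(S)\le2d$. Hence
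$$p((1-\eta)s+\eta\mu)\ge p(s)^{1-\eta}p(\mu)^\eta\ge e^{-2d\eta}p(s).$$
Integrating over $K$ gives
$$\Pr(S\in K')\ge(1-\eta)^de^{-2d\eta}(1-\beta/4)\ge1-\beta.\qquad∎$$

### A.2 Proof of Lemma 3.5

Fix an admissible $(\Phi,q)$. Let $W(\nu,\nu')$ be the infimum of $[X-Y]_\Phi$ over couplings of $\nu$ and $\nu'$. By the gluing lemma, $W$ satisfies the triangle inequality. In Lemmas A.2–A.4, we assume that $P\in\Theta_\alpha(\Sigma)$ has compact support.

**Lemma A.2** *(Dominated laws are close).* If a probability measure $\nu$ satisfies $\nu\le KP$, then $W(\nu,P)\le C(q+\log K)^{1/\alpha}$.

*Proof.* With $c$ as in (1), define for $0<v<1$
$$t(v)=\Big(\frac1c\log\frac{2K}{v}\Big)^{1/\alpha}+\Big(\frac1c\log\frac2{1-v}\Big)^{1/\alpha}.$$
Let $A$ be a compact set with $P(A)\ge v/K$, and let $F$ be the $\|\cdot\|_\Sigma$-distance to $A$. Since $F$ vanishes on $A$, inequality (1) bounds $\mathbb EF$ by the first term of $t(v)$. A second use of (1) gives
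$$P(F\le t(v))\ge v.\tag{5}$$

Let $U$ be uniform on $(0,1)$ and put $a=[t(U)]_\Phi$. Both $\log(1/U)$ and $\log(1/(1-U))$ are standard exponential. Such a variable has $L^q$ norm at most $q$, and its square root has Orlicz norm $\sqrt2$ for $\Phi(y)=e^{y^2}-1$. Thus $a\le C(q+\log K)^{1/\alpha}$.

It remains to show that the optimal transport cost for $\Phi(\|x-y\|_\Sigma/a)$ is at most one. By Kantorovich duality, it suffices to prove $\int\psi\,dP-\int\varphi\,d\nu\le1$ for all continuous functions on the support of $P$ that satisfy
$$\psi(y)-\varphi(x)\le\Phi(\|x-y\|_\Sigma/a).$$

Let $\varphi_v$ and $\psi_v$ be the lower $v$-quantiles of $\varphi$ under $\nu$ and of $\psi$ under $P$. The set $A=\{\varphi\le\varphi_v\}$ has $\nu(A)\ge v$, so $P(A)\ge v/K$. Within distance $t(v)$ of $A$ we have $\psi\le\varphi_v+\Phi(t(v)/a)$. By (5),
$$\psi_v\le\varphi_v+\Phi(t(v)/a).$$
Integrating over $v\in(0,1)$ completes the proof. ∎

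**Lemma A.3** *(Interpolation).* Let $s,t,h,u$ be as in Lemma 3.5, and let $a>0$. If $(X,Y)$ is an optimal coupling of $P_s$ and $P_t$ for the cost $\Phi(\|x-y\|_\Sigma/a)$, then $X'=(1-h)X+hY$ satisfies (3).

*Proof.* The cases $s=t$ and $d=n$ are immediate. Otherwise, identify each conditional law with its density $f_s=f(s,\cdot)/p(s)$ on $\mathbb R^{n-d}$. The cost becomes $g(y-x)$, where
$$g(v)=\Phi\big(\|(t-s,v)\|_\Sigma/a\big).$$
Since $t\ne s$, the function $g$ is smooth and superlinear, with positive definite Hessian.

We use the following facts about such costs and compactly supported, absolutely continuous marginals (Ambrosio et al., 2008, Theorems 6.2.4 and 6.2.7). The optimal coupling is unique and is induced by a map $T$. Applying this to the reverse problem shows that $T$ is essentially injective. The map is approximately differentiable almost everywhere, and $\nabla T$ is diagonalizable with nonnegative eigenvalues. The change-of-variables formula for injective, approximately differentiable maps (ibid., Lemma 5.5.3) gives
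$$f_s(x)=f_t(Tx)\det\nabla T(x)\quad\text{for }P_s\text{-almost every }x.$$

The map $T_h=(1-h)\mathrm{Id}+hT$ is also essentially injective. Suppose that $T_hx=T_hx'$, and put $v=Tx-x$ and $v'=Tx'-x'$. Then
$$Tx'-x=(1-h)v'+hv,\qquad Tx-x'=(1-h)v+hv'.$$
If $v\ne v'$, strict convexity shows that exchanging the two destinations lowers the cost. This contradicts cyclical monotonicity. So $v=v'$, and hence $x=x'$.

Applying the AM–GM inequality to each eigenvalue gives $\det\nabla T_h\ge(\det\nabla T)^h>0$. The density of $X'$ at $T_hx$ is therefore
$$\frac{f_s(x)}{\det\nabla T_h(x)}\le f_s(x)^{1-h}f_t(Tx)^h=\frac{f(s,x)^{1-h}f(t,Tx)^h}{p(s)^{1-h}p(t)^h}\le\frac{f(u,T_hx)}{p(s)^{1-h}p(t)^h}.$$
The last step is log-concavity. Since $f(u,\cdot)=p(u)f_u$, this proves (3). ∎

Lemma A.2 does not apply to $P_s$, which is singular with respect to $P$. The next proof spreads $P_s$ out by moving it a quarter of the way toward a random section. The cost of that move is then absorbed into the quantity being bounded.

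**Lemma A.4** *(Conditional laws are close).* If $p(s)>0$, then $W(P_s,P)\le C(q+d+\iota(s))^{1/\alpha}$.

*Proof.* Let $E=\{\iota\le3d\}$. By Lemma A.1, $\Pr(S\in E)\ge1/2$. Write $D(s)=W(P_s,P)$ and $D_*=\sup_ED$. The latter is finite because the support is compact.

Fix $s$ and $a>D(s)+D_*$. Draw $t$ from $p$ conditioned on $E$. Given $t$, draw $(X,Y)$ from the optimal coupling in Lemma A.3. These couplings depend measurably on $t$ (Villani, 2009, Corollary 5.22). Each has cost at most one, since $W(P_s,P_t)<a$. Hence $X'=\frac34X+\frac14Y$ satisfies $[X-X']_\Phi\le a/4$.

The secret of $X'$ is $u=\frac34s+\frac14t$. Its density is at most $2\cdot4^dp(t)$, where $t=4u-3s$. By Lemma A.3,
$$\mathrm{Law}(X')\le\int2\cdot4^d\Big(\frac{p(4u-3s)}{p(s)}\Big)^{3/4}p(u)\,P_u\,du\le2\cdot4^d\,e^{\iota(s)}\,P .$$
Apply Lemma A.2 and the triangle inequality, and let $a$ decrease to $D(s)+D_*$. This gives
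$$D(s)\le\tfrac14\big(D(s)+D_*\big)+C(q+d+\iota(s))^{1/\alpha}.$$
Taking the supremum over $s\in E$ yields $D_*\le C(q+d)^{1/\alpha}$. Substituting this back proves the claim for every $s$. ∎

*Proof of Lemma 3.5.* Suppose first that $P$ has compact support. By Lemma A.4, $W(P_s,P_t)<a$ for $a=C(q+d+\iota(s)+\iota(t))^{1/\alpha}$. Use this $a$ in Lemma A.3. Then (3) holds, and $[X-X']_\Phi=h[X-Y]_\Phi\le ha$.

In general, let $P^R$ be $P$ conditioned on the ball of radius $R$. For large $R$ we have $P^R\in\Theta_\alpha(2\Sigma)$, so the compact case applies with a different constant. By monotone convergence, $p^R\to p$ pointwise and $\sup p^R\to\sup p$. Also $P^R_s\le(1+o(1))P_s$, and likewise at $u$.

The laws of the resulting pairs are therefore tight. Any weak limit has first marginal $P_s$. It satisfies (3), as one sees by testing against nonnegative bounded continuous functions. It satisfies (4) by lower semicontinuity. ∎

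### A.3 Proof of Theorem 3.1

Let $s,s'$ be plausible with $\|s-s'\|_2\le r$. Put $h=r/w<1$ and
$$t=s+(s'-s)/h,\qquad t'=s'+(s-s')/h .$$
These points are within $w$ of $s$ and $s'$ respectively, so $\iota(t),\iota(t')\le L$.

Since $s=(1-h)s'+ht'$, convexity gives $\iota(s)\le\iota(s')+hL$. Apply Lemma 3.5 to $s$ and $t$, for which $u=s'$. The logarithm of the factor in (3) is $(1-h)\iota(s)+h\iota(t)-\iota(s')\le2hL$. We obtain a pair with
$$X\sim P_s,\qquad\mathrm{Law}(X')\le e^{2hL}P_{s'},\qquad[X-X']_\Phi\le Ch(q+d+L)^{1/\alpha}.\tag{6}$$

Take $\Phi(y)=y^q$ with $q=\ell+1$. By Markov's inequality, $\|X-X'\|_\Sigma$ exceeds $e$ times the bound in (6) with probability at most $e^{-q}\le\delta/2$. Outside this event, the hypothesis on $\sigma$ gives $\|X-X'\|_\Sigma\le\rho\sigma$ with $\rho=\varepsilon/(8\sqrt\ell)$.

For $\delta'=\delta/2$, the exponent in (2) is at most $\varepsilon/2$. Averaging over $(X,X')$ gives
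$$\Pr(\mathcal A(X)\in O)\le e^{\varepsilon/2}\Pr(\mathcal A(X')\in O)+\delta\le e^{\varepsilon/2+2hL}\Pr(Z\in O\mid S=s')+\delta .$$
Finally, $2hL\le\varepsilon/2$. ∎

### A.4 Proof of Theorem 3.2

The derivation of (6) used only $h<1$. Take $\Phi(y)=e^{y^2}-1$. Then $\mathbb E\exp(\|X-X'\|_\Sigma^2/a^2)\le2$ for $a=Ch\sqrt{d+L}$. The hypothesis on $\lambda$ ensures that $\theta=\lambda(\lambda-1)a^2/(2\sigma^2)$ is at most one.

Let $Q$ and $Q'$ be the laws of $\mathcal A(X)$ and $\mathcal A(X')$. Joint convexity of $e^{(\lambda-1)D_\lambda}$, smoothness and Jensen's inequality give
$$e^{(\lambda-1)D_\lambda(Q\|Q')}\le\mathbb E\exp\big(\theta\|X-X'\|_\Sigma^2/a^2\big)\le2^\theta .$$
So $D_\lambda(Q\|Q')\le\lambda a^2/(2\sigma^2)$.

By (6), $Q'$ is at most $e^{2hL}$ times the law of $Z$ given $S=s'$. Replacing $Q'$ by that law increases the divergence by at most $2hL$. ∎

### A.5 Proof of Theorem 3.3

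The plan is to inject fresh randomness into the secret while barely changing the release. For a small universal $c_1>0$, put
$$h=\min\Big\{\frac1{2d},\ \frac{c_1\sigma}{(d+\ell)^{1/\alpha}\sqrt\ell}\Big\},\qquad q=\ell+3 .$$
Draw $S$ and $T$ independently from $p$. Given them, draw $(X,X')$ from Lemma 3.5 with $\Phi(y)=y^q$. The conditions of that lemma define a Borel family of nonempty compact sets of laws, so the choice can be made measurably. Then $X\sim P$ is independent of $T$, and the secret of $X'$ is $S'=(1-h)S+hT$.

*Domination.* Integrate (3), change variables from $s$ to $u$ at fixed $t$, and use Lemma A.1:
$$\mathrm{Law}(X')\le\iint p(s)^hp(t)^{1-h}\,p(u)P_u\,ds\,dt\le(1-h)^{-2d}P\le4P .$$

*Displacement.* Lemma A.1 gives $\|\iota(S)\|_{L^q}\le C(d+q)$. Integrating (4) then gives $[X-X']_\Phi\le Ch(d+q)^{1/\alpha}$. For small $c_1$, Markov's inequality shows that $\|X-X'\|_\Sigma\le\sigma/(8\sqrt\ell)$ except with probability $\delta/8$.

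Let $Z=\mathcal A(X)$ and $Z'=\mathcal A(X')$. Apply (2) conditionally on $(X,X')$, with $\delta'=\delta/8$. For every measurable set $F$,
$$\Pr((S',Z)\in F)\le e\Pr((S',Z')\in F)+\tfrac\delta4\le4e\Pr((S,Z)\in F)+\tfrac\delta4.\tag{7}$$

*Narrow posteriors are rare.* Put $\eta=1/(256e)$. Let $N$ be the set of outputs $z$ for which $\mathrm{Cov}(S\mid Z=z)\succeq\eta h^2V$ fails, and let $\beta=\Pr(Z\in N)$. For $z\in N$, choose $\theta(z)$ measurably so that $\theta^\top V\theta=1$ and $\mathrm{Var}(\theta^\top S\mid Z=z)<\eta h^2$. Let $m(z)$ be the corresponding posterior mean, and set
$$F=\{(s,z):\ z\in N,\ |\theta(z)^\top s-m(z)|\ge h/4\}.$$
Chebyshev's inequality gives $\Pr((S,Z)\in F)\le16\eta\beta$.

Given $(X,Z)$, the variable $\theta(Z)^\top T$ is log-concave with variance one, so its density is at most one. Hence $\Pr((S',Z)\in F)\ge\beta/2$. Now (7) gives $\beta/2\le\beta/4+\delta/4$, so $\beta\le\delta$.

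*Mixtures.* Let $J$ index the component. Apply the result within each component, with $\delta/2$ in place of $\delta$. The event $\mathrm{Cov}(S\mid Z,J)\succeq\eta h^2V$ then has probability at least $1-\delta/2$. By Markov's inequality, its conditional probability given $Z$ is at least $1/2$ except with probability $\delta$. For all such $Z$,
$$\mathrm{Cov}(S\mid Z)\succeq\mathbb E[\mathrm{Cov}(S\mid Z,J)\mid Z]\succeq\tfrac12\eta h^2V.\qquad∎$$

### A.6 Proof of Corollary 3.4

For fixed inputs $x,x'$, Rényi bounds add under adaptive composition (Mironov, 2017, Proposition 1). So the joint release is $\sigma$-smooth. The last claim follows from the Schur complement inequality $v_J^\top\Sigma_{JJ}^{-1}v_J\le v^\top\Sigma^{-1}v$. ∎

### A.7 Proofs for Section 4

The hard priors have a boundary far out in one hidden direction. The trace is rarely near this boundary, but the boundary moves much faster than the secret does.

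**The priors.** Fix $B\ge3$. Let $(U,Y)\in\mathbb R^d\times\mathbb R$ have density proportional to
$$\mathbf 1\{|y|\le B(2+u_1)\}\times\begin{cases}e^{-|y|}\,\mathbf 1\{\|u\|_\infty\le1\},&\alpha=1,\\ e^{-(\|u\|_2^2+y^2)/2},&\alpha=2.\end{cases}$$

For $\alpha=2$, put $\gamma_1=\dots=\gamma_d=\gamma=1$. For $\alpha=1$, let $\gamma_i$ and $\gamma$ be the standard deviations of $U_i$ and $Y$. In that case the $U_i$ are independent and $Y$ is symmetric given $U$, so all $d+1$ coordinates are uncorrelated. Each $U_i$ lies in $[-1,1]$ and has density at most $0.53$, which forces $\frac12\le\gamma_i\le1$. Also $\gamma\le2$. In both cases, write $\tilde U_i=U_i/\gamma_i$.

Let $\Lambda=\Sigma_{\cdot s}\in\mathbb R^{n\times d}$. Since $\Sigma_{ss}=I_d$, we can write
$$\Sigma-\Lambda\Lambda^\top=\sum_{j=1}^{n-d}\kappa_jv_jv_j^\top,\qquad\tau^2:=\sum_j\kappa_j\ge\operatorname{tr}\Sigma-d\|\Sigma\|_{\rm op}.$$
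Here $\kappa_j>0$, and the $v_j$ are orthonormal and vanish on the secret coordinates.

For signs $\xi\in\{\pm1\}^{n-d}$, define a unit vector $\theta$ by $\theta_j=\xi_j\sqrt{\kappa_j}/\tau$. Let $N\sim\mathcal N(0,I_{n-d})$ be independent of $(U,Y)$. For $m\in\mathbb R^n$, let $P^{m,\xi}$ be the law of $X=m+H$, where
$$H=\Lambda\tilde U+\sum_j\sqrt{\kappa_j}\,\omega_jv_j,\qquad\omega=\frac Y\gamma\,\theta+(I-\theta\theta^\top)N .$$
For $\alpha=1$, this law is log-concave with covariance exactly $\Sigma$. For $\alpha=2$, it is $\mathcal N(m,\Sigma)$ conditioned on two linear inequalities. In both cases the secret is $m_{\mathbb I_S}+\tilde U$.

Where $\|u\|_2\le1$, the surprisal is at most $-\log(1-e^{-3})$ for $\alpha=1$, and at most $\frac12-\log\Pr(|\mathcal N(0,1)|\le3)$ for $\alpha=2$. Both are below one. So the hypotheses $U=-\Delta e_1$ with $0\le\Delta\le\frac12$ are $(1,\frac12)$-plausible. Changing $\Delta$ by $r/2$ changes the secret by at most $r$.

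**Lemma A.5** *(The test).* Fix $d$, $\alpha$, $B\ge3$, $0<\Delta\le\frac12$ and $M>0$. Consider a sequence of kernels whose effective rank tends to infinity, with mechanisms of MSE at most $\frac M2\operatorname{tr}\Sigma$. There are laws for $(m,\xi)$ and events $O^{m,\xi}$ such that the averages
$$\pi_y=\mathbb E_{m,\xi}\Pr\nolimits_{P^{m,\xi}}\big(Z\in O^{m,\xi}\mid U=-ye_1\big)$$
satisfy
$$\pi_0\ge\frac{B\Delta}{24}e^{-2B^\alpha}-o(1),\qquad\pi_\Delta\le\exp\Big(-\frac{B^2\Delta^2}{512M}\Big)+o(1).$$

*Proof.* Along the sequence, $\|\Sigma\|_{\rm op}/\tau^2\to0$, and eventually the MSE is at most $M\tau^2$. Take $\xi$ uniform and $m\sim\mathcal N(0,\rho^2I)$, independently. Put $b=\tau^{-1}\sum_j\xi_jv_j$ and
$$O^{m,\xi}=\big\{z:\ \|z-m\|_2^2\le(1+3M)\tau^2,\ \ \gamma\langle b,z-m\rangle\ge2B-B\Delta/2\big\}.$$
The first condition checks that the noise is small. The second checks that the trace is near the boundary. Condition on $U=0$ or on $U=-\Delta e_1$, and write $G=Z-X$, so that $Z-m=H+G$.

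*Step 1: the error is almost independent of $H$.* The total variation distance between $\mathcal N(H,\rho^2I)$ and $\mathcal N(0,\rho^2I)$ is at most $\|H\|_2/\rho$. Choose $\rho$ so large that $\mathbb E\|H\|_2/\rho\to0$. At a cost of $o(1)$ in every probability, we may then take $X$ to be independent of $(\xi,Y,N)$.

The error $G$ is generated from $X$ and the mechanism's own coins, so it is also independent of $(\xi,Y,N)$. The event under study depends only on $\xi$ and $H+G$. With $g=\|G\|_2/\tau$, we have $\mathbb Eg^2\le M$.

*Step 2: the norm reveals $g$.* Let $H_0=\sum_j\sqrt{\kappa_j}N_jv_j$. Then
$$\|H-H_0\|_2\le\|\Sigma\|_{\rm op}^{1/2}\big(\|\tilde U\|_2+|Y|/\gamma+|\langle\theta,N\rangle|\big)=o_P(\tau).$$
The variable $\|H_0\|_2^2/\tau^2$ has mean one and variance at most $2\|\Sigma\|_{\rm op}/\tau^2$. Given $G$, the variable $\langle H_0,G\rangle/\tau^2$ is centered, with variance at most $g^2\|\Sigma\|_{\rm op}/\tau^2$. Therefore
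$$\|H+G\|_2^2/\tau^2=(1+g^2)(1+o_P(1)).$$
Outside an event of probability $o(1)$, the first condition of the test holds if $g^2\le2M$ and fails if $g^2>4M$.

*Step 3: the projection.* By construction,
$$\gamma\langle b,H+G\rangle=Y+\gamma\langle b,\Lambda\tilde U\rangle+\gamma\langle b,G\rangle .$$

Suppose $U=0$. The middle term vanishes. Markov's inequality gives $g^2\le2M$ with probability at least $\frac12$. Given $G$, symmetry of $\xi$ gives $\langle b,G\rangle\ge0$ with probability at least $\frac12$. Independently, $Y$ has density at least $\frac13e^{-2B^\alpha}$ on $[-2B,2B]$. So $Y\ge2B-B\Delta/2$ with probability at least $\frac{B\Delta}6e^{-2B^\alpha}$. Multiplying these gives the bound on $\pi_0$.

Suppose $U=-\Delta e_1$. Now $Y\le2B-B\Delta$, and $\mathbb E\langle b,\Lambda\tilde U\rangle^2\le\|\Sigma\|_{\rm op}/\tau^2\to0$. Since $\gamma\le2$, the test can pass only if $g^2\le4M$ and $\langle b,G\rangle\ge B\Delta/8$, up to an event of probability $o(1)$. Given $G$, the variable $\langle b,G\rangle$ is a Rademacher sum whose squared coefficients total at most $g^2$. Hoeffding's inequality gives the bound on $\pi_\Delta$. ∎

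**Proof of Theorem 4.1.** Take $\delta_0=e^{-200}$, and set
$$B=(\ell/20)^{1/\alpha},\qquad k=\Big\lfloor\frac{\ell}{20\varepsilon}\Big\rfloor,\qquad\Delta=\frac{kr}2,\qquad M=\frac{B^2\Delta^2}{1024\,\ell}.$$
Then $B\ge3$ and $\ell r/(80\varepsilon)\le\Delta\le1/40$. In particular, $M\ge c\,r^2\ell^{1+2/\alpha}/\varepsilon^2$.

Suppose that CIP mechanisms with MSE at most $\frac M2\operatorname{tr}\Sigma$ exist for arbitrarily large effective rank. Lemma A.5 and $r\ge\sqrt\delta$ give
$$\pi_0\ge k\delta^{3/5}/16-o(1),\qquad\pi_\Delta\le\delta^2+o(1).$$
For each $(m,\xi)$, apply CIP along the $k$ equal steps from $U=0$ to $U=-\Delta e_1$, and then average:
$$\pi_0\le e^{k\varepsilon}(\pi_\Delta+k\delta)\le2k\,\delta^{19/20}+o(1).$$
Together these force $\delta^{-7/20}\le32$, which contradicts $\delta\le\delta_0$. ∎

**Proof of Corollary 4.2.** Here $\operatorname{tr}\Sigma=n$, $r\le\varepsilon w/(4L)$ and $d+L+\ell\le3\ell$. Theorem 3.1, applied to the kernel mechanism, gives the upper bound for all basic secrets. Every $(1,\frac12)$-plausible value is $(L,\frac12)$-plausible, so Theorem 4.1 gives the lower bound for one basic secret. ∎

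**Proof of Theorem 4.3.** Suppose that such mechanisms exist for arbitrarily large effective rank. Apply Lemma A.5 with $\alpha=1$, $\Delta=\min(r,1)/2$, and $2M$ in place of $M$.

By Hölder's inequality, $D_\lambda(Q\|Q')\le\varepsilon$ implies $Q(O)\le(e^\varepsilon Q'(O))^{1-1/\lambda}$. Averaging with Jensen's inequality gives $\pi_0\le(e^\varepsilon\pi_\Delta)^{1-1/\lambda}$. Hence, for every fixed $B\ge3$,
$$\frac{B\Delta}{24}e^{-2B}\le\exp\Big[\Big(1-\frac1\lambda\Big)\Big(\varepsilon-\frac{B^2\Delta^2}{1024M}\Big)\Big].$$
This fails for large $B$. ∎
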